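# An elementary proof of an oracle inequality for regularized risk minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the oracle inequality of Steinwart, Hush and Scovel for regularized risk minimizers, for the full range of parameters and with an explicit constant. The proof uses neither Talagrand's inequality, nor chaining, nor Rademacher averages. A one-dimensional comparison bounds an exponential moment of the empirical process by a Gaussian integral, which is estimated by completing a square. Markov's inequality then gives the result.

## 1. Introduction

Fast learning rates for support vector machines and related methods are usually derived from oracle inequalities that combine a variance bound with an entropy condition. Steinwart, Hush and Scovel [12] proved such an inequality for convex losses of at most quadratic growth. Their proof applies Talagrand's concentration inequality to a localized class, symmetrizes, and then invokes estimates for local Rademacher averages (see [8, 13]), which in turn rest on Dudley's entropy integral and the contraction principle. The later treatment of clipped estimators in [11, Chapter 7], which is still the basis of recent work such as [10], uses the same tools together with peeling. A complete proof along either line thus contains a good deal of empirical process theory.

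In this note we replace these tools by one elementary comparison. To explain it, note that the variance bound localizes the *loss* class, whereas the class whose geometry we understand is the underlying *linear* class, an ellipsoid. The usual contraction principle leads from the former to the latter, but it does not carry the variance constraint along. We write this constraint as a negative quadratic term inside an exponential moment, and show that in this form it can be carried along (Lemma 3.3). For the linear class, what remains is to maximize a quadratic function. Since we bound an exponential moment from the start, no separate concentration inequality is needed.

Several of the ideas come from earlier work. The deterministic reduction in Section 4 is a shortened form of the one in [12], see also [1, 13]. Localization by negative quadratic terms is developed in [7] and [5]; the latter already avoids Talagrand's inequality, using an exponential Efron–Stein inequality instead. Grünwald and Mehta [3] bound excess risks by Shtarkov integrals, which are close to our exponential moment, but they estimate them with Talagrand's inequality and Rademacher averages. Our Gaussian integral is the Wills functional in the representation of Vitale [14]. Mourtada [9] proved that this functional does not increase under contractions, and estimated it for ellipsoids. His comparison of two Gaussian models suggested Lemma 3.3, whose proof follows the coordinatewise scheme of the contraction principle [6, Theorem 4.12]. What is new, to our knowledge, is the direct comparison of the empirical process with the Gaussian model, and the resulting proof. None of the cited results is used in the proofs below.

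## 2. An oracle inequality for convex losses

Let $X$ be a compact metric space, $Y\subset[-1,1]$ be compact, and $P$ be a Borel probability measure on $Z:=X\times Y$. Let $H$ be a reproducing kernel Hilbert space of continuous functions on $X$ with $\|\cdot\|_\infty\le\|\cdot\|_H$, and let $B_H$ be its closed unit ball. We fix $n\geq 1$ and identify a sample $T=(z_1,\dots,z_n)\in Z^n$, $z_i=(x_i,y_i)$, with its empirical measure.

The loss $L:Y\times\mathbb R\to[0,\infty)$ is continuous, and convex in its second argument. We assume that there are $\alpha\in[1,2]$ and $c_L>0$ with

$$|L(y,t)-L(y,t')|\le c_L\,r^{\alpha-1}|t-t'|,\qquad y\in Y,\quad r\ge1,\quad t,t'\in[-r,r].\tag{1}$$

We write $(L\circ f)(x,y):=L(y,f(x))$ and $\mathcal R_{L,Q}(f):=\mathbb E_Q\,L\circ f$ for $Q=P$ or $Q=T$. The infimum of $\mathcal R_{L,P}$ over all measurable functions is $\mathcal R^*_{L,P}$, and $f^*_{L,P}$ denotes a function attaining it. Moreover, $f_{Q,\lambda}$ denotes the minimizer over $H$ of the regularized risk

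$$J_Q(f):=\lambda\|f\|_H^2+\mathcal R_{L,Q}(f),$$

and $A(\lambda):=J_P(f_{P,\lambda})-\mathcal R^*_{L,P}\geq 0$ is the approximation error function.

The size of $H$ is measured by $\mathcal N(B_H,\delta,L_2(T_X))$, the least number of closed balls of radius $\delta$ that cover $B_H$ with respect to $\|f\|_{L_2(T_X)}:=(\frac1n\sum_i f(x_i)^2)^{1/2}$. Finally, as in [12], an exponent with vanishing denominator is read as $\infty$, and $b^\infty$ equals $0$, $1$ or $\infty$ according as $b<1$, $b=1$ or $b>1$. The result to be proved is the following.

**Theorem 2.1.** *Suppose that, for some $a\ge1$ and $0<p<2$,*

$$\sup_{T\in Z^n}\log\mathcal N(B_H,\delta,L_2(T_X))\le a\delta^{-p},\qquad\delta>0.\tag{2}$$

*Suppose also that $f^*_{L,P}$ exists and that, for some $c\ge1$, $\vartheta\in(0,1]$ and $v\in[0,2]$,*

$$\mathbb E_P\big(L\circ f-L\circ f^*_{L,P}\big)^2\le c\,\big(\|f\|_\infty+1\big)^v\big(\mathcal R_{L,P}(f)-\mathcal R^*_{L,P}\big)^\vartheta,\qquad f\in H.\tag{3}$$

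*Put*

$$c_p:=\frac{2e^p}{p(2-p)},\qquad D:=\max\{4c_L,64c\},\qquad K:=256\,c_pD^2 .$$

*If $0<\lambda\le1$, $\tau\ge1$ and $\varepsilon>0$ satisfy*

$$\begin{aligned}\varepsilon\ge\max\bigg\{&A(\lambda)+\lambda,\ \Big(\frac{Ka}{\lambda^{\frac{2\alpha p+v(2-p)}4}n}\Big)^{\frac4{8-2\alpha p-(v+2\vartheta)(2-p)}},\ \Big(\frac{Ka}{\lambda^{\frac{\alpha(2+p)}4}n}\Big)^{\frac4{(2+p)(2-\alpha)}},\\ &\Big(\frac{K\tau}{\lambda^{\frac v2}n}\Big)^{\frac2{4-v-2\vartheta}},\ \Big(\frac{K\tau}{\lambda^{\frac\alpha2}n}\Big)^{\frac2{2-\alpha}}\bigg\},\end{aligned}\tag{4}$$

*then for all $T$ outside a measurable set of $P^n$-probability at most $e^{-\tau}$ we have*

$$\lambda\|f_{T,\lambda}\|_H^2+\mathcal R_{L,P}(f_{T,\lambda})-\mathcal R^*_{L,P}<A(\lambda)+\varepsilon .$$

This contains [12, Theorem 2.1], where $A(\lambda)$ and $\tau$ are called $a(\lambda)$ and $x$. Indeed, (1) is part of the growth assumption made there. The variance bound is assumed there on all balls $\lambda^{-1/2}B_H$, $0<\lambda\le1$, and hence on all of $H$. Dropping the term $\lambda\|f_{T,\lambda}\|_H^2$ gives the conclusion stated there.

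The proof is completed in Section 4. We first recall from [12] a case that illustrates the infinite exponents.

**Example 2.2** (Least squares). The loss $L(y,t)=(y-t)^2$ satisfies (1) with $\alpha=2$ and $c_L=4$. Here $f^*_{L,P}$ is the regression function, and the identity $L\circ f-L\circ f^*_{L,P}=(f+f^*_{L,P}-2y)(f-f^*_{L,P})$ gives (3) with $c=9$, $v=2$ and $\vartheta=1$. All four outer exponents in (4) are infinite, so we may take $\varepsilon=A(\lambda)+\lambda$ whenever

$$\max\big\{(Ka/n)^{\frac2{2+p}},\,K\tau/n\big\}<\lambda\le1.$$

If $f^*_{L,P}\in H$, then $A(\lambda)\le\lambda\|f^*_{L,P}\|_H^2$, and we obtain the rate $n^{-\frac2{2+p}}$.

## 3. A concentration result for Lipschitz images of Hilbert balls

The probabilistic part of the proof is a uniform inequality of Bernstein type. It does not involve convexity or risk minimization, so we present it separately. Up to constants it could also be obtained from the tools mentioned in the introduction; our aim is to prove it directly.

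**Theorem 3.1.** *Assume (2). Let $r,M,V>0$, let $\mathcal F\subset rB_H$ be non-empty, and let $h_f:Z\to\mathbb R$, $f\in\mathcal F$, be measurable functions such that*

$$\|h_f\|_\infty\le M,\qquad\mathbb E_Ph_f^2\le V,\qquad|h_f(x,y)-h_g(x,y)|\le\frac Mr\,|f(x)-g(x)|\tag{5}$$

*for all $f,g\in\mathcal F$ and $(x,y)\in Z$. Then for $0<\varepsilon\le V/M$ we have*

$$P^n\Big(T:\ \sup_{f\in\mathcal F}\big(\mathbb E_Ph_f-\mathbb E_Th_f\big)\ge\varepsilon\Big)\le\exp\bigg(c_p\,a\Big(\frac{2M^2}V\Big)^{\frac p2}-\frac{n\varepsilon^2}{64V}\bigg).$$

Below, $\gamma,\gamma_1,\dots,\gamma_n$ are independent standard normal variables, independent of $T\sim P^n$. Their density is $\varphi$ and their distribution function is $\Phi$. We begin with the one-dimensional fact on which the proof rests.

**Lemma 3.2.** *For $f$ in a finite index set, let $w_f\ge0$ and $b_f,t_f\in\mathbb R$. If $|b_f-b_g|\le|t_f-t_g|$ for all $f,g$, then*

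$$\max_fw_f\Phi(b_f)+\max_fw_f\Phi(-b_f)\le\mathbb E\max_fw_f\,e^{\gamma t_f-t_f^2/2}.$$

*Proof.* Let $f$ and $g$ attain the first and second maximum on the left, and put $d:=|t_f-t_g|$. Since $e^{st-t^2/2}\varphi(s)=\varphi(s-t)$, the right-hand side is at least

$$\int_{\mathbb R}\max\{w_f\varphi(s-t_f),\,w_g\varphi(s-t_g)\}\,ds=\int_{\mathbb R}\max\{w_f\varphi(s+d),\,w_g\varphi(s)\}\,ds,$$

where we translated and, if necessary, reflected the variable. Keep the first entry of the maximum for $s\le b_g$ and the second for $s>b_g$. This gives the lower bound $w_f\Phi(b_g+d)+w_g\Phi(-b_g)$, and $b_g+d\ge b_f$ finishes the proof. $\square$

The next lemma turns this into a comparison between an empirical process and a Gaussian one. Note that each side carries its own quadratic term.

**Lemma 3.3.** *For $f$ in a finite index set, let $u_f,t_f:Z\to\mathbb R$ be measurable. Suppose that $|u_f|\le\frac1{16}$ and $4|u_f-u_g|\le|t_f-t_g|$ pointwise for all $f,g$. Then*

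$$\mathbb E\max_f\exp\Big(n\big(\mathbb E_Pu_f-\mathbb E_Tu_f-8\,\mathbb E_Pu_f^2\big)\Big)\le\mathbb E\max_f\exp\sum_{i=1}^n\Big(\gamma_it_f(z_i)-\frac{t_f(z_i)^2}2\Big).$$

*Proof.* For $|u|\le\frac1{16}$ define $\psi(u):=\Phi^{-1}(\frac12e^{-2u})$. We have $|\frac12e^{-2u}-\frac12|<\frac16$, and $\varphi\ge\frac13$ on $[-\frac12,\frac12]$. Hence $|\psi(u)|\le\frac12$, and therefore

$$|\psi'(u)|=\frac{e^{-2u}}{\varphi(\psi(u))}\le3e^{1/8}\le4 .$$

Moreover, $e^s\le1+s+s^2$ for $|s|\le1$, and $|2u-16u^2|\le3|u|$, so that

$$e^{-2u}+e^{2u-16u^2}\le(1-2u+4u^2)+(1+2u-16u^2+9u^2)\le2 .$$

Consequently, the functions $b_f:=\psi\circ u_f$ satisfy

$$|b_f-b_g|\le|t_f-t_g|,\qquad\tfrac12e^{-2u_f}=\Phi(b_f),\qquad\tfrac12e^{2u_f-16u_f^2}\le\Phi(-b_f).\tag{6}$$

Now put

$$U_f(z):=\exp\big(\mathbb E_P(u_f-8u_f^2)-u_f(z)\big),\qquad G_f(z,\gamma):=\exp\big(\gamma t_f(z)-t_f(z)^2/2\big).$$

The convexity of the exponential function and (6) give

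$$U_f(z)\le\tfrac12e^{-2u_f(z)}+\tfrac12\mathbb E_Pe^{2u_f-16u_f^2}\le\Phi(b_f(z))+\mathbb E_P\Phi(-b_f).$$

Multiply by arbitrary weights $w_f\ge0$, take the maximum over $f$, and integrate over $z\sim P$. Using $\max_f\mathbb E_P\le\mathbb E_P\max_f$ for the second summand, and then Lemma 3.2 for each fixed $z$, we obtain

$$\begin{aligned}\mathbb E_z\max_fw_fU_f(z)&\le\mathbb E_z\Big(\max_fw_f\Phi(b_f(z))+\max_fw_f\Phi(-b_f(z))\Big)\\&\le\mathbb E_{z,\gamma}\max_fw_fG_f(z,\gamma).\end{aligned}\tag{7}$$

It remains to replace one factor at a time. For $0\le k\le n$ let

$$I_k:=\mathbb E\max_f\prod_{i\le k}G_f(z_i,\gamma_i)\prod_{i>k}U_f(z_i).$$

For $k\geq 1$, condition on all $(z_i,\gamma_i)$ with $i\ne k$ and apply (7) with $w_f:=\prod_{i<k}G_f(z_i,\gamma_i)\prod_{i>k}U_f(z_i)$. This gives $I_{k-1}\le I_k$. Hence $I_0\le I_n$, which is the assertion. $\square$

For a ball of $H$, the Gaussian side is bounded by a determinant. This kind of calculation is familiar from sequential prediction [4, 9], and the volume argument relating it to covering numbers is classical [2].

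**Lemma 3.4.** *Assume (2). Then for all fixed $x_1,\dots,x_n\in X$ and all $\rho,\delta>0$ we have*

$$\log\mathbb E\sup_{f\in B_H}\exp\sum_{i=1}^n\Big(\gamma_i\,\rho f(x_i)-\frac{\rho^2f(x_i)^2}2\Big)\le\frac{n\rho^2\delta^2}2+c_p\,a\,\delta^{-p}.$$

*Proof.* Define $S:H\to\mathbb R^n$ by $Sf:=n^{-1/2}(f(x_i))_{i\le n}$. Take a singular value decomposition $Sf=\sum_k\sigma_k\langle f,e_k\rangle e_k'$, with finitely many $\sigma_k>0$ and orthonormal systems $(e_k)$ in $H$ and $(e'_k)$ in $\mathbb R^n$. The variables $\xi_k:=\langle(\gamma_i)_{i\le n},e_k'\rangle$ are independent and standard normal.

For $f\in B_H$, the numbers $\theta_k:=\rho\sqrt n\,\langle f,e_k\rangle$ satisfy $\sum_k\theta_k^2\le n\rho^2$. The sum in the exponent is therefore

$$\begin{aligned}\sum_k\Big(\sigma_k\xi_k\theta_k-\frac{\sigma_k^2}2\theta_k^2\Big)&\le\frac{n\rho^2\delta^2}2+\sum_k\Big(\sigma_k\xi_k\theta_k-\frac{\sigma_k^2+\delta^2}2\theta_k^2\Big)\\&\le\frac{n\rho^2\delta^2}2+\sum_k\frac{\sigma_k^2}{\sigma_k^2+\delta^2}\cdot\frac{\xi_k^2}2 .\end{aligned}$$

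Since $\mathbb Ee^{s\gamma^2/2}=(1-s)^{-1/2}$ for $s<1$, it suffices to show that $\frac12\sum_k\log(1+\sigma_k^2/\delta^2)\le c_pa\delta^{-p}$.

For $s>0$ let $m(s)$ be the number of $k$ with $\sigma_k\ge s$. Then $SB_H$ contains an $m(s)$-dimensional Euclidean ball of radius $s$. By comparing $m(s)$-dimensional volumes, at least $e^{m(s)}$ balls of radius $s/e$ are needed to cover it. Thus (2) gives $m(s)\le a(e/s)^p$, and so

$$\frac12\sum_k\log\Big(1+\frac{\sigma_k^2}{\delta^2}\Big)=\int_0^\infty m(\delta s)\,\frac{s}{1+s^2}\,ds\le\frac{ae^p}{\delta^p}\Big(\int_0^1s^{1-p}\,ds+\int_1^\infty s^{-1-p}\,ds\Big)=c_pa\delta^{-p}.\qquad\square$$

*Proof of Theorem 3.1.* Put

$$\Delta:=\sup_{f\in\mathcal F}(\mathbb E_Ph_f-\mathbb E_Th_f),\qquad\eta:=\frac\varepsilon{16V},\qquad\rho:=4\eta M,\qquad\delta^2:=\frac V{2M^2}.$$

Suppose first that $\mathcal F$ is finite. By (5) and $\varepsilon\le V/M$, Lemma 3.3 applies to $u_f:=\eta h_f$ and $t_f(x,y):=\rho f(x)/r$. Since $\mathbb E_Pu_f^2\le\eta^2V$ and $f/r\in B_H$, Lemmas 3.3 and 3.4 yield

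$$\log\mathbb Ee^{n\eta\Delta}\le8n\eta^2V+\frac{n\rho^2\delta^2}2+c_pa\delta^{-p}=\frac34\,n\eta\varepsilon+c_pa\delta^{-p}.\tag{8}$$

A general $\mathcal F$ is a subset of the separable space $C(X)$, and $f\mapsto h_f$ is continuous for the supremum norms by (5). Hence $\Delta$ is a supremum over a fixed countable subset of $\mathcal F$. It is therefore measurable, and (8) remains true by monotone convergence. Markov's inequality now gives

$$P^n(\Delta\ge\varepsilon)\le\exp\big(c_pa\delta^{-p}-n\eta\varepsilon/4\big),$$

which is the assertion. $\square$

## 4. Proof of the oracle inequality

We apply Theorem 3.1 once, to a sublevel set of the regularized risk. Fix $\lambda$, $\tau$ and $\varepsilon$ as in Theorem 2.1, and define

$$\mathcal F:=\{f\in H:J_P(f)\le J_P(f_{P,\lambda})+\varepsilon\},\qquad h_f:=L\circ f-L\circ f_{P,\lambda}.$$

The convexity argument from the proof of [12, Theorem 3.1] shows that no other functions need to be considered.

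**Lemma 4.1.** *If $J_P(f_{T,\lambda})\ge J_P(f_{P,\lambda})+\varepsilon$, then $\mathbb E_Ph_f-\mathbb E_Th_f\ge\varepsilon$ for some $f\in\mathcal F$.*

*Proof.* The function $J_P$ is finite and convex on $H$, and hence continuous along lines. So the segment from $f_{P,\lambda}$ to $f_{T,\lambda}$ contains an $f$ with $J_P(f)=J_P(f_{P,\lambda})+\varepsilon$. Since $J_T$ is convex and minimal at $f_{T,\lambda}$, we also have $J_T(f)\le J_T(f_{P,\lambda})$. The regularization terms cancel in the difference, and thus

$$\mathbb E_Ph_f-\mathbb E_Th_f=\big(J_P(f)-J_P(f_{P,\lambda})\big)-\big(J_T(f)-J_T(f_{P,\lambda})\big)\ge\varepsilon.\qquad\square$$

Next we verify (5). Here we use the observation behind [12, Lemmas 4.1 and 4.2] that the regularized risk controls both the norm and the variance.

**Lemma 4.2.** *Let $q:=\varepsilon/\lambda$ and*

$$r:=\sqrt{2q},\qquad M:=Dq^{\alpha/2},\qquad V:=D\max\big\{q^{v/2}\varepsilon^\vartheta,\ q^{\alpha/2}\varepsilon\big\}.$$

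*Then $\mathcal F\subset rB_H$, the conditions (5) hold, and $\varepsilon\le V/M$.*

*Proof.* By (4) we have $A(\lambda)\le\varepsilon$ and $q\ge1$, so in particular $r\ge1$. Every $f\in\mathcal F$, including $f_{P,\lambda}$, satisfies

$$\lambda\|f\|_H^2+\big(\mathcal R_{L,P}(f)-\mathcal R^*_{L,P}\big)\le A(\lambda)+\varepsilon\le2\varepsilon .$$

Both summands on the left are non-negative. Hence $\|f\|_\infty\le\|f\|_H\le r$, and the excess risk of $f$ is at most $2\varepsilon$.

Now (1) gives $|h_f(x,y)-h_g(x,y)|\le c_Lr^{\alpha-1}|f(x)-g(x)|$ and $\|h_f\|_\infty\le2c_Lr^\alpha$. Since $2c_Lr^\alpha\le4c_Lq^{\alpha/2}\le M$, the first and third conditions in (5) follow. For the second, (3) and $r+1\le\sqrt{8q}$ yield

$$\begin{aligned}\mathbb E_Ph_f^2&\le2\,\mathbb E_P(L\circ f-L\circ f^*_{L,P})^2+2\,\mathbb E_P(L\circ f_{P,\lambda}-L\circ f^*_{L,P})^2\\&\le4c\,(8q)^{v/2}(2\varepsilon)^\vartheta\le64c\,q^{v/2}\varepsilon^\vartheta\le V.\end{aligned}$$

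Finally, $V\ge M\varepsilon$ by definition. $\square$

*Proof of Theorem 2.1.* Recall that $J_P(f_{P,\lambda})=\mathcal R^*_{L,P}+A(\lambda)$. By Lemmas 4.1 and 4.2 and Theorem 3.1, it therefore suffices to show that

$$\frac{n\varepsilon^2}{128V}\ge\max\bigg\{c_p\,a\Big(\frac{2M^2}V\Big)^{\frac p2},\ \tau\bigg\}.\tag{9}$$

Write $V=DW$ with $W=q^{\beta/2}\varepsilon^\kappa$, where $(\beta,\kappa)$ is either $(v,\vartheta)$ or $(\alpha,1)$. In both cases (4) implies

$$\varepsilon^{\frac{8-2\alpha p-(\beta+2\kappa)(2-p)}4}\ge\frac{Ka}{\lambda^{\frac{2\alpha p+\beta(2-p)}4}n}\qquad\text{and}\qquad\varepsilon^{\frac{4-\beta-2\kappa}2}\ge\frac{K\tau}{\lambda^{\frac\beta2}n}.\tag{10}$$

Indeed, for $(v,\vartheta)$ these inequalities come from the second and fourth entries of (4). For $(\alpha,1)$ they come from the third and fifth, because

$$8-2\alpha p-(\alpha+2)(2-p)=(2+p)(2-\alpha),\qquad2\alpha p+\alpha(2-p)=\alpha(2+p).$$

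The exponents of $\varepsilon$ in (10) are non-negative, since $\alpha\le2$ and $\beta+2\kappa\le4$. If one of them vanishes, the corresponding entry of (4) has the form $b^\infty$. Then $b^\infty\le\varepsilon<\infty$ forces $b\le1=\varepsilon^0$, so (10) holds in this case too.

Substituting $\lambda=\varepsilon/q$, the two inequalities in (10) become

$$\frac{n\varepsilon^2}W\ge K\max\bigg\{a\Big(\frac{q^\alpha}W\Big)^{\frac p2},\ \tau\bigg\}.$$

Divide by $128D$. Since $K/(128D)=2Dc_p\ge1$ and

$$\Big(\frac{2M^2}V\Big)^{\frac p2}=\Big(\frac{2Dq^\alpha}W\Big)^{\frac p2}\le2D\Big(\frac{q^\alpha}W\Big)^{\frac p2},$$

we obtain (9). $\square$

## References

[1] Bartlett, P. L., Jordan, M. I. and McAuliffe, J. D. (2006). Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.* **101** 138–156.

[2] Carl, B. and Stephani, I. (1990). *Entropy, Compactness and the Approximation of Operators.* Cambridge University Press.

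[3] Grünwald, P. D. and Mehta, N. A. (2017). A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. arXiv:1710.07732.

[4] Kakade, S. M., Seeger, M. W. and Foster, D. P. (2006). Worst-case bounds for Gaussian process models. In *Advances in Neural Information Processing Systems* **18**.

[5] Kanade, V., Rebeschini, P. and Vaškevičius, T. (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

[6] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

[7] Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. arXiv:1502.06134.

[8] Mendelson, S. (2002). Improving the sample complexity using global data. *IEEE Trans. Inform. Theory* **48** 1977–1991.

[9] Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

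[10] Schölpple, M., Liu, F. and Steinwart, I. (2026). Self-regularized learning methods. arXiv:2603.17160.

[11] Steinwart, I. and Christmann, A. (2008). *Support Vector Machines.* Springer.

[12] Steinwart, I., Hush, D. and Scovel, C. (2006). A new concentration result for regularized risk minimizers. In *High Dimensional Probability*, IMS Lecture Notes Monogr. Ser. **51**. arXiv:math/0612779.

[13] Steinwart, I. and Scovel, C. (2007). Fast rates for support vector machines using Gaussian kernels. *Ann. Statist.* **35** 575–607.

[14] Vitale, R. A. (1996). The Wills functional and Gaussian processes. *Ann. Probab.* **24** 2172–2178.
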